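# The Price of a Worst-Case Guarantee in the Filtered Poisson Process Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the filtered Poisson process bandit of Grant and Szechtman, a decision-maker repeatedly sweeps an initial segment of the unit interval and sees a thinned sample of its events. We ask how small the regret over $T$ rounds can be at a given intensity, for a policy whose regret is at most $W$ at every intensity. We give an explicit formula, accurate up to constant factors and an additive $\log^2T$ whenever $W$ exceeds $\sqrt T$ by a power of $T$. It needs only some slack in the model's constraints, and no smoothness or growth condition. At a quadratic maximum it gives $\sqrt{T/W}$. We also show how to add a worst-case guarantee to an arbitrary policy. On the two examples simulated by Grant and Szechtman, a policy with worst-case regret $T^{2/3}$ must incur regret of order $T^{1/6}$ and $\log^2T$ respectively, and a single policy attains both orders.

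## 1 Introduction

A patrol that always turns back at the same point learns nothing about what happens beyond it. Even if the turning point is well chosen, a searcher who wants protection against being wrong must sometimes go further, and these longer sweeps detect fewer events. This paper determines what that protection costs.

We work in the filtered Poisson process bandit (FPPB) of Grant and Szechtman (2021). Events arise on $[0,1]$ from a Poisson process of unknown intensity. In each round the decision-maker chooses an endpoint $y$, and each event in $[0,y]$ is detected with a known probability $\gamma(y)$. Grant and Szechtman prove a worst-case regret bound of $\tilde O(T^{2/3})$. They test their algorithm on two instances, whose reward functions have a smooth peak and a corner respectively.

How far can the regret on a particular instance be reduced while keeping a worst-case guarantee? Two features of the FPPB shape the answer. Information about the left of the optimum is free, while information about the right must be bought. Also, a short segment contributes little Poisson noise, so nearby endpoints are cheap to compare.

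### 1.1 Related Literature

Grant et al. (2019, 2020) study related Poisson sensing problems. The feedback in the FPPB resembles the one-sided feedback of Cesa-Bianchi et al. (2015, 2017). For $K$ arms with such feedback, Zhao and Chen (2019) obtain $O(\sqrt{T\log(KT)})$ regret by playing the most informative surviving arm. They also give a gap-dependent upper bound.

A routine adaptation of their method, which we use as a subroutine, has regret $O(\sqrt{T\log T})$ in the FPPB (Lemma 3). The $\Omega(T^{2/3})$ lower bound in Theorem 2 of Grant and Szechtman (arXiv version) therefore cannot hold as stated. The Cauchy–Schwarz step in the proof of their Theorem 3 drops the factor $\gamma_{k-1}/(\gamma_{k-1}-\gamma_k)$, which is of order $K$ when $\gamma(y)=e^{-y}$. We accordingly allow guarantees stronger than $T^{2/3}$.

The closest precedents for our question have finitely many arms. Lattimore (2015) characterises the worst-case cost of favouring particular arms. Wu et al. (2015) prove finite-time, instance-dependent lower bounds under a worst-case constraint, for Gaussian side observations. On a continuum with ordinary bandit feedback, Locatelli and Carpentier (2018) and Hadiji (2019) study trade-offs between smoothness classes, and Potfer and Perchet (2026) bound regret through the level sets of the gap function. Achddou et al. (2021) exploit the small variance of short increments to obtain regret close to $T^{1/3}$ in first-price auctions, with the competing bid always observed. None of these results determines the trade-off in the FPPB.

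We borrow several techniques: confidence levels that vary with the scale (Auer and Ortner, 2010), verification of a candidate solution (Karnin, 2016), and switching to a robust policy when a test fails (Bubeck and Slivkins, 2012). Our change of measure follows Garivier et al. (2019).

### 1.2 Key Contributions and Structure

The main result is a lower bound that holds instance by instance (Theorem 3), with a matching upper bound (Theorem 1). The matching policy is designed for the instance in question. We therefore also give a procedure that makes any policy safe without knowing the instance (Theorem 2). Its additive cost matches the lower bound when the reward falls away from its maximum like a power greater than one.

Section 2 defines the problem and Section 3 the algorithms. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats the two examples, and Section 7 concludes.

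## 2 Model

Fix a known nonincreasing Lipschitz filter $\gamma:[0,1]\to[\gamma_{\min},1]$, with $\gamma_{\min}>0$. For a measurable intensity $\lambda\ge0$, write $\Lambda(y)=\int_0^y\lambda$ and $f=\gamma\Lambda$. Let $\mathcal P$ be the set of intensities satisfying Grant and Szechtman's assumptions,

$$\text{A1: } f\text{ is }m\text{-Lipschitz},\qquad \text{A2: }\lambda\le\lambda_{\max}.$$

In round $t$ the decision-maker sweeps to an endpoint $y_t$ and observes a fresh Poisson process of intensity $\gamma(y_t)\lambda$ on $[0,y_t]$. The reward $R_t$ is its number of points. Policies may be randomised and know the horizon $T\ge3$. Put $f^*=\max f$, $\Delta=f^*-f$ and $Reg_A(\lambda)=\mathbb E\sum_{t\le T}\Delta(y_t)$.

A policy $A$ is *$W$-safe* if $Reg_A\le W$ throughout $\mathcal P$. We study

$$S(\lambda;T,W)=\inf\{Reg_A(\lambda):A\text{ is }W\text{-safe}\}.$$

Let $z$ be the largest maximiser of $f$. The letter $d$ always ranges over the integer powers of two, which we call dyadic. Define

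$$x(d)=\max\{y:\Delta(y)\le d\},\qquad I_d=(x(d),x(2d)],\qquad l_d=|I_d|.$$

The *layers* $I_d$ partition $(z,1]$ and are empty for $d\ge\lambda_{\max}$. A sweep that enters $I_d$ costs more than $d$, while a sweep to its right end costs at most $2d$. Our formula for $S$ is $H(W/T)$, where

$$H(\epsilon)=\frac{G(\epsilon)^2}{\epsilon^2}+\sum_{d\ge\epsilon}\frac{l_d}{d}\log\frac{ed}{\epsilon},\qquad G(\epsilon)=\sum_{d<\epsilon}\sqrt{d\,l_d}.\tag{1}$$

With $D(s)$ the diameter of $\{y:\Delta(y)\le s\}$, we also use

$$\bar H(\epsilon)=\sum_{\epsilon\le d\le1}\Big(1+\frac{D(d)}d\Big)\log\frac{ed}{\epsilon}.$$

We call $\lambda\in\mathcal P$ *interior* if, for some $\eta>0$ with $z+\eta\le1$, we have $\eta\le\lambda\le\lambda_{\max}-\eta$ on $[z,z+\eta]$ and $f$ is $(m-\eta)$-Lipschitz on $[z,1]$. We say $\lambda$ has *order* $\alpha\ge1$ if $0<z<1$ and $\Delta(y)\asymp|y-z|^\alpha$ on $[0,1]$.

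Positive constants $c,C$ may change between occurrences and never depend on $T$, $W$ or $\epsilon$. In Section 4 they do not depend on the intensity or the base policy either.

**Lemma 1.**

(i) *For $0<\epsilon\le s$, we have $H(\epsilon)\le3/\epsilon$, $H(s)\le3H(\epsilon)$ and $H(\epsilon/2)\le12H(\epsilon)$.*

(ii) *Suppose $\lambda$ has order $\alpha$. As $\epsilon\to0$, both $H(\epsilon)$ and $\bar H(\epsilon)$ are $\Theta(\epsilon^{1/\alpha-1})$ if $\alpha>1$, and $\Theta(\log^2(1/\epsilon))$ if $\alpha=1$.*

*Proof.* (i) Cauchy–Schwarz gives $G(\epsilon)^2\le2\epsilon$. Together with $\log(ed/\epsilon)\le d/\epsilon$, this proves the first claim. The second follows from

$$G(s)^2\le2G(\epsilon)^2+\tfrac83s^2\sum_{\epsilon\le d<s}l_d/d,$$

which is again Cauchy–Schwarz. Halving $\epsilon$ multiplies the first term of (1) by at most 4 and each summand by at most 2. It also adds one summand, of size at most $2l_d/d\le8G(\epsilon)^2/\epsilon^2$.

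(ii) The upper bounds follow by summing $l_d,D(d)\le Cd^{1/\alpha}$. For small $d$ we have $x(d)-z\asymp d^{1/\alpha}$, so $D(d)\ge cd^{1/\alpha}$ and $x(2^jd)-x(d)\ge cd^{1/\alpha}$ for some fixed $j$. Thus one of every $j$ consecutive small scales has $l_d\ge cd^{1/\alpha}$. This gives the lower bounds. ∎

## 3 Algorithms

Our policies share one estimation step. A *survey* of $(a,b]$ splits it into intervals $J_i$ and sweeps $n_i$ times to the right end $u_i$ of each. Every event detected in $J_i$ during those $n_i$ sweeps receives weight $1/(n_i\gamma(u_i))$. The total weight in $(a,y]$ estimates $\Lambda(y)-\Lambda(a)$. The survey's *error* $\xi$ is the supremum of the absolute estimation error over $y\in(a,b]$.

Let $\kappa=(4\lambda_{\max}+2)/\gamma_{\min}$. A survey has *precision* $s$ and *confidence* $q\ge1$ if

$$\sum_i\frac{|J_i|}{n_i}\le\frac{s^2}{\kappa q},\qquad \min_in_i\ge\frac{\kappa q}{s}.\tag{2}$$

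Its *excess* is $(\xi-s)_+$. A *plain* $(s,q)$-survey uses one interval and $\lceil\kappa q(b-a+s)/s^2\rceil$ sweeps. An empty interval needs no sweeps.

An estimate $\hat\Lambda$ yields $\hat f=\gamma\hat\Lambda$. This is upper semicontinuous, so the maxima below are attained. Every policy stops after $T$ rounds.

Our fallback policy adapts that of Zhao and Chen (2019).

> **Algorithm 1: ELIM.** Set $r_0=1$. In phase $k=0,1,\dots$, obtain $\hat f$ from a plain $(2^{-k},2\log T)$-survey of $(0,r_k]$. Set
> $$r_{k+1}=\max\{y\le r_k:\hat f(y)\ge\max\hat f-2^{1-k}\}.$$

The next policy checks a conjectured intensity $\lambda^0$. Here $x(d)$, $I_d$, $l_d$ and $G$ refer to $\lambda^0$. For dyadic $s\le1$, an *$(s,q)$-trial* consists of the following surveys.

- One survey covers $(0,x(s)]$. The piece $(0,x(s^2)]$ receives $\lceil2\kappa q/s^2\rceil$ sweeps. Each nonempty $I_d$ with $s^2\le d<s$ receives
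$$\Big\lceil2\kappa qs^{-2}\big(s+\min\{1,G(s)\sqrt{l_d/d}\}\big)\Big\rceil$$
sweeps.
- Each nonempty $I_d$ with $d\ge s$ receives a plain $(d/8,\,2q\log(ed/s))$-survey.

The first survey has precision $s$ and confidence $q$, because $l_d/\min\{1,G(s)\sqrt{l_d/d}\}\le l_d+\sqrt{dl_d}/G(s)$. The trial *passes* if every survey's estimate is uniformly within its precision of the value predicted by $\lambda^0$.

> **Algorithm 2: VERIFY.** The inputs are $\lambda^0$, $\theta\in(0,1/2)$ and a dyadic $\epsilon\in[1/T,1]$. Put $p=\lceil1/\theta\rceil$ and $s_i=\max\{\epsilon,2^{-i\lceil\theta\log_2T\rceil}\}$.
>
> 1. For $i=1,\dots,p$, perform test $i$: run $(s_i,q)$-trials for $q=1,\dots,\lceil\log T\rceil$, stopping at the first pass. If none passes, switch permanently to ELIM.
> 2. If all tests pass, play a maximiser of $\gamma\Lambda^0$ thereafter.

The last policy supervises a base policy $B$. It keeps a frontier $r_k$, beyond which it no longer explores on its own account, and a benchmark $U_k$ against which it measures the rewards of $B$.

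> **Algorithm 3: AUDIT.** The inputs are $B$ and a dyadic $\epsilon=2^{-K}\in[\sqrt{(\log T)/T},1]$. Put
> $$s_k=2^{-k},\quad n_k=\lceil4^{k-K}T\rceil,\quad q_k=1+6(K-k),\quad\bar q=6\log T.$$
> Start with $r_0=1$ and $U_0=Q=0$. In phase $k=0,\dots,K$:
>
> 1. Run $B$ for $n_k$ more rounds, showing it only its own observations. After each round add $U_k-R_t$ to $Q$. If $Q>(\lambda_{\max}+2)\epsilon T$, switch permanently to ELIM.
> 2. Let $a_k$ be the endpoint of a uniformly chosen one of these $n_k$ rounds. Make a plain $(s_k,\bar q)$-survey of $(0,a_k]$.
> 3. For $q=q_k,2q_k,4q_k,\dots$, make a fresh plain $(s_k,q)$-survey of $(a_k,r_k]$. Join it to the survey of step 2 to obtain $\hat f_q$, and put $M_q=\max_{[0,r_k]}\hat f_q$.
>    - If $M_q\le\hat f_q(a_k)+4s_k$, set $U_{k+1}=\hat f_q(a_k)-s_k$ and leave the loop.
>    - Otherwise, if $q\ge\bar q$, set $U_{k+1}=M_q-2s_k$ and leave the loop.
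> 4. Set $r_{k+1}=\max\{y\le r_k:\hat f_{q_k}(y)\ge M_{q_k}-4s_k\}$.

Since $n_K=T$, steps 2–4 occur only for $k<K$. The parameters satisfy

$$q_k\le\bar q,\qquad n_ks_k^2\ge\log T,\qquad\sum_{k<K}n_k\le T,\qquad\sum_{k\le K}n_ks_k\le4\epsilon T.\tag{3}$$

## 4 Upper Bounds on Regret

**Theorem 1.** *Fix $\theta\in(0,1/2)$. Let $T$ be sufficiently large, $T^{1/2+\theta}\le W\le T$ and $\lambda^0\in\mathcal P$. Then VERIFY, with the dyadic $\epsilon\in(W/(16T),W/(8T)]$, is $W$-safe. With $H$ computed at $\lambda^0$,*

$$Reg_{\rm VERIFY}(\lambda^0)\le C\big(H(W/T)+\log^2T\big).$$

**Theorem 2.** *There is a constant $C_0\ge1$ such that, for every base policy $B$, AUDIT is $C_0\epsilon T$-safe. At every $\lambda\in\mathcal P$,*

$$Reg_{\rm AUDIT}(\lambda)\le C_0\big(Reg_B(\lambda)+\bar H(\epsilon)\big).$$

Both proofs use the following two lemmas.

**Lemma 2.** *A survey of precision $s$ and confidence $q$ satisfies $P(\xi>us)\le e^{-qu}$ for $u\ge1$. Consequently $\mathbb E(\xi-s)_+\le se^{-q}$ and $\|(\xi-s)_+\|_3\le2se^{-q/3}$.*

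*Proof.* Let $M(y)$ be the integral up to $y$ of a deterministic function, bounded by $b$ in absolute value, against a compensated Poisson process. If its terminal variance is at most $v$, the maximal form of Bernstein's inequality states that

$$P(\sup|M|>t)\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).\tag{4}$$

By (2), the estimation error is such a process, with $b=s/(\gamma_{\min}\kappa q)$ and $v=\lambda_{\max}s^2/(\gamma_{\min}\kappa q)$. At $t=us$ the bound is at most $2e^{-2qu}\le e^{-qu}$. Integrating this tail gives the moment bounds. ∎

**Lemma 3.** *ELIM is $C\sqrt{T\log T}$-safe.*

*Proof.* With probability at least $1-1/T$, every completed survey has error at most its precision. By induction we then have $z\le r_k$ and $\Delta(r_{k+1})\le4\cdot2^{-k}$. A round $t$ in phase $k$ satisfies $t\le C4^k\log T$, so its gap is at most $C\sqrt{(\log T)/t}$. Sum over $t$. ∎

### 4.1 Proof of Theorem 1

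We bound the regret at $\lambda^0$, then determine what a passed test implies about another intensity, and finally prove safety. Write $f^0$ and $\Delta^0$ for the reward and gap functions of $\lambda^0$. We may let the tests run beyond the horizon, since this only adds regret.

*Regret at $\lambda^0$.* A sweep for $I_d$ has $\Delta^0\le2d$. Hence the sum of $\Delta^0$ over an $(s,q)$-trial with $s\ge\epsilon$ is at most

$$Cq\Big(1+\frac{G(s)^2}{s^2}+\sum_{s\le d<\lambda_{\max}}\Big(1+\frac{l_d}d\Big)\log\frac{ed}s\Big)\le Cq\big(H(s)+\log^2T\big).\tag{5}$$

The trial lasts at most $Cqs^{-2}\log T$ rounds. Under $\lambda^0$, Lemma 2 bounds its probability of failure by

$$e^{-q}+e^{-2q}\sum_{d\ge s}(s/d)^2\le2e^{-q}.$$

Thus test $i$ has expected cost at most $C(H(s_i)+\log^2T)$, and it triggers a switch with probability at most $2/T$. There are $p$ tests, and $H(s_i)\le CH(W/T)$ by Lemma 1. This proves the bound at $\lambda^0$.

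*The meaning of a pass.* Now let the true intensity be any $\lambda\in\mathcal P$. Let $X_q$ be the total excess of the surveys in an $(s,q)$-trial. By Lemma 2,

$$\mathbb EX_q\le se^{-q}+e^{-2q}\sum_{d\ge s}\frac d8\Big(\frac sd\Big)^2\le2se^{-q}.$$

Suppose the trial passes. Within each surveyed interval, the increments of $\Lambda$ and $\Lambda^0$ from its left end then differ by at most twice the precision plus the excess. For $y\le x(s)$ this gives $|\Lambda-\Lambda^0|(y)\le2s+X_q$. For $y\in I_d$ with $d\ge s$, it gives the bound $2s+X_q+d/2$. Since $\Delta^0>d$ on $I_d$,

$$|f-f^0|\le2s+X_q+\Delta^0/2\quad\text{on }[0,1].$$

It follows that $f^*\le\max f^0+2s+X_q$, and so $\Delta\le\frac32\Delta^0+4s+2X_q$.

The number $\rho=\max_y(\Delta-\frac32\Delta^0)(y)$ is deterministic and lies in $[0,\lambda_{\max}]$. Taking expectations, with $s=s_i$, gives

$$\rho\,P(\text{test }i\text{ passes})\le4s_i+2\sum_{q\ge1}2s_ie^{-q}\le7s_i.\tag{6}$$

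*Safety.* By (6), and since $s_0=1$, we have $\rho\,P(\text{test }i\text{ is reached})\le Cs_{i-1}$ for every $i$. Now use $\Delta\le\frac32\Delta^0+\rho$, together with (5) and $H(s_i)\le3/\epsilon$. The expected regret of test $i$ is at most

$$\frac{C\log^4T}{\epsilon}+\frac{Cs_{i-1}\log^3T}{s_i^2}\le\frac{CT^\theta\log^4T}{\epsilon}.$$

This is $o(\epsilon T)$, because $\epsilon^2T\ge T^{2\theta}/256$. So is the regret of ELIM. As $s_p=\epsilon$, (6) bounds the expected regret of step 2 by $7\epsilon T$. For large $T$ the total is at most $8\epsilon T\le W$. ∎

### 4.2 Proof of Theorem 2

Generate a complete $T$-round run of $B$ and all the $a_k$ in advance, and call this information $\mathcal G$. Then generate the surveys of every phase $k<K$ from fresh randomness. Until it switches or reaches the horizon, AUDIT follows the resulting interleaved sequence. We first control the frontier and the benchmark, and then bound the regret of each kind of round.

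*Frontier and benchmark.* Here norms are conditional on $\mathcal G$. Let $X_k$ be the total excess of the surveys in phase $k$. Lemma 2 gives

$$\|X_k\|_3\le Cs_ke^{-q_k/3}\le C2^{k-K}\epsilon.$$

Every estimate in the phase satisfies $|\hat f_q-f|\le2s_k+X_k$.

Let $F_k=\max_{[0,r_k]}f$, attained at $y^*$. Let $\hat y$ maximise $\hat f_{q_k}$ on $[0,r_k]$, so that $\hat y\le r_{k+1}$. Either $y^*\le r_{k+1}$, or $\hat f_{q_k}(\hat y)>\hat f_{q_k}(y^*)+4s_k$. In both cases $F_{k+1}\ge F_k-2X_k$. Steps 3 and 4 also give

$$U_{k+1}\ge F_k-7s_k-X_k,\qquad f(r_{k+1})\ge F_k-8s_k-2X_k.$$

Since $F_0=f^*$ and $\sum_k\|X_k\|_3\le C\epsilon$, we obtain

$$\|\Delta(r_k)\|_3+\|(f^*-U_k)_+\|_3\le Cs_k\qquad(0\le k\le K).\tag{7}$$

Moreover, $U_{k+1}>f^*$ requires a positive excess in a survey of confidence at least $\bar q$. Hence all benchmarks are at most $f^*$ with probability at least $1-C/T$.

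*Step 1.* Index the rounds of $B$ by $i$, with endpoints $b_i$, rewards $R_i$ and phases $k(i)$. Put $Z_n=\sum_{i\le n}(R_i-f(b_i))$. After $n$ such rounds,

$$\sum_{i\le n}\Delta(b_i)=Q+\sum_{i\le n}(f^*-U_{k(i)})+Z_n.\tag{8}$$

Apply this just before the last executed round of $B$, when $Q\le(\lambda_{\max}+2)\epsilon T$. Doob's inequality gives $\mathbb E\max_{n\le T}|Z_n|\le2\sqrt{\lambda_{\max}T}$. By (3) and (7), the total expected regret $\mathcal R$ of step 1 is at most $C\epsilon T$. These rounds form a prefix of the run of $B$, so also $\mathcal R\le Reg_B(\lambda)$.

*Switching.* For a Poisson variable $R$ of mean $\mu\le\lambda_{\max}$, we have $\mathbb Ee^{\epsilon(\mu-R)}\le e^{\lambda_{\max}\epsilon^2}$. The maximal inequality for nonnegative supermartingales gives

$$P\Big(\max_{n\le T}(-Z_n)>(\lambda_{\max}+1)\epsilon T\Big)\le e^{-\epsilon^2T}\le1/T.$$

Outside an event of probability $C/T$, (8) therefore shows that a switch implies $\sum_{i\le T}\Delta(b_i)>\epsilon T$. By Markov's inequality,

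$$P(\text{switch})\le\frac{Reg_B(\lambda)}{\epsilon T}+\frac CT.$$

By Lemma 3, ELIM contributes at most $C\min\{\epsilon T,Reg_B(\lambda)+1\}$.

*Step 2.* By (3), this step uses at most $Cn_k$ sweeps. It occurs only after all $n_k$ rounds of step 1 have been executed, and it repeats a uniformly chosen one of them. Its total expected regret is thus at most $C\mathcal R$.

*Step 3.* This step also uses at most $Cn_k$ sweeps, all to $r_k$. By (7), its expected regret given $\mathcal G$ is at most $Cn_ks_k$. Summing with (3) completes the proof of safety.

For the second claim, the phases with $\Delta(a_k)>s_k$ contribute at most $C\sum_k\mathbb E[n_k\Delta(a_k)]\le C\,Reg_B(\lambda)$.

Consider a phase with $\Delta(a_k)\le s_k$. If both surveys forming $\hat f_q$ have error at most $s_k$, then

$$M_q\le f^*+2s_k\le\hat f_q(a_k)+4s_k,$$

and the loop ends. Given $\mathcal G$ and the earlier phases, the loop therefore continues beyond $q$ with probability at most $2e^{-q}$. The expected sum of the confidences it uses is at most $Cq_k$.

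Put $Y=\max\{\Delta(r_k),s_k\}$, so that $|r_k-a_k|\le D(Y)$. By (7), the expected regret of the step given $\mathcal G$ is at most

$$\frac{Cq_k}{s_k^2}\,\mathbb E[(D(Y)+s_k)Y\mid\mathcal G]\le Cq_k\Big(1+s_k\sup_{u\ge s_k}\frac{D(u)}{u^2}\Big)\le Cq_k\Big(1+s_k\sum_{j=0}^k\frac{D(s_j)}{s_j^2}\Big).$$

Since $\sum_{k=j}^Kq_ks_k\le2q_js_j$, the sum over phases is at most $C\sum_jq_j(1+D(s_j)/s_j)\le C\bar H(\epsilon)$. As $\bar H(\epsilon)\ge1$, adding the four contributions proves the theorem. ∎

## 5 Lower Bound on Regret

The next bound holds at a fixed intensity, even for policies designed with that intensity in mind.

**Theorem 3.** *For every interior $\lambda$ there are $c,C>0$ such that, whenever $\sqrt T\le W\le T$, every $W$-safe policy $A$ satisfies*

$$Reg_A(\lambda)\ge cH(W/T)-C\log^2T.$$

**Corollary 1.** *Fix an interior $\lambda$ and $\theta\in(0,1/2)$. For large $T$, uniformly over $T^{1/2+\theta}\le W\le T$,*

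$$S(\lambda;T,W)+\log^2T\asymp H(W/T)+\log^2T.$$

*If $\lambda$ also has order $\alpha>1$, then, uniformly over $2C_0\sqrt{T\log T}\le W\le T^{1-\theta}$,*

$$S(\lambda;T,W)\asymp(T/W)^{1-1/\alpha}.$$

The first statement combines Theorems 1 and 3. The second follows from Lemma 1 and Theorems 2 and 3, with $B$ always playing $z$ and with the dyadic $\epsilon\in(W/(2C_0T),W/(C_0T)]$.

### 5.1 Proof of Theorem 3

Put $\epsilon=W/T$, so that $\epsilon^{-2}\le T$. Let $N(u)=\mathbb E_\lambda\#\{t:y_t>u\}$, which is nonincreasing and right-continuous. Since $y>x(d)$ implies $\Delta(y)>d$,

$$\sum_dd\,N(x(d))\le2Reg_A(\lambda).\tag{9}$$

Safety forces $N$ to be large wherever extra intensity could conceal a better endpoint.

**Lemma 4.** *Let $A$ be $\epsilon T$-safe and suppose $N(x)\le T/2$. Let $\phi\ge0$ vanish on $[0,x]$ and wherever $\lambda=0$. If $\lambda+\phi\in\mathcal P$ has optimal reward at least $f^*+g$, with $g>0$, then*

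$$\int_{\{\phi>0\}}\frac{N(u)\phi(u)^2}{\lambda(u)}\,du\ge\log\frac g{4\epsilon}.$$

Take $\eta$ from the definition of an interior intensity, and put $\eta'=\eta/(1+\operatorname{Lip}\gamma)$. If $0\le\phi\le\eta'$ and $\phi$ vanishes outside $(z,z+\eta]$, then $\lambda+\phi\in\mathcal P$. Indeed, A2 holds, and the change in $f$ is $\eta$-Lipschitz and vanishes on $[0,z]$.

Let $\delta=\min_{[z+\eta,1]}\Delta>0$. Every layer with $2d<\delta$ lies in $(z,z+\eta]$. We may assume $\epsilon\le\delta/2$, since otherwise $H(\epsilon)\le6/\delta$. We treat the two terms of (1) separately.

*Layers with $d\ge\epsilon$.* Call such a layer *long* if $2d<\delta$ and $l_d\ge14d/(\gamma_{\min}\eta')$. All other layers have $l_d/d\le C$, so together they contribute at most $C\log^2T$ to the sum in (1).

For a long layer, take

$$\phi=\frac{14d}{\gamma_{\min}l_d}\mathbf 1_{I_d}\le\eta'.$$

The new reward at $x(2d)$ is at least $f^*+12d$. By Lemma 4,

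$$N(x(d))\ge\min\Big\{\frac T2,\ \frac{c\,l_d}{d^2}\log\frac{ed}\epsilon\Big\}.$$

Since $l_dd^{-2}\log(ed/\epsilon)\le\epsilon^{-2}\le T$, we can drop the first entry by taking $c\le1/2$. Then (9) yields

$$\sum_{d\ge\epsilon}\frac{l_d}d\log\frac{ed}\epsilon\le C\,Reg_A(\lambda)+C\log^2T.\tag{10}$$

*Layers with $d<\epsilon$.* These form an interval $(z,y_0]\subseteq(z,z+\eta]$, with $\Delta(y_0)\le2\epsilon$. We spread one perturbation across them, placing most where the policy looks least. We claim that

$$\int_z^{y_0}\frac{du}{N(u)+1/\epsilon}\le C\epsilon^2.\tag{11}$$

Let $x=\min\{u\ge z:N(u)\le T/2\}$. The part of the integral to the left of $x$ is at most $2/T\le2\epsilon^2$. If $x<y_0$, call the remaining part $V$ and set

$$\phi(u)=\frac{14\epsilon}{\gamma_{\min}V\,(N(u)+1/\epsilon)}\mathbf 1_{(x,y_0]}(u).$$

If $\phi$ exceeds $\eta'$ somewhere, then $V<14\epsilon^2/(\gamma_{\min}\eta')$. Otherwise $\lambda+\phi\in\mathcal P$, and its reward at $y_0$ is at least $f^*+12\epsilon$. Lemma 4 then gives $\log3\le C\epsilon^2/V$. In either case $V\le C\epsilon^2$, which proves (11).

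We have $N\le N(x(d))$ on $I_d$. Hence Cauchy–Schwarz, (9) and (11) give

$$G(\epsilon)^2\le\sum_{d<\epsilon}d\Big(N(x(d))+\frac1\epsilon\Big)\cdot\sum_{d<\epsilon}\frac{l_d}{N(x(d))+1/\epsilon}\le C\epsilon^2\big(Reg_A(\lambda)+1\big).$$

Together with (10), this proves the theorem. ∎

### 5.2 Proof of Lemma 4

For a sweep to $y$, the Kullback–Leibler divergence between the observations under $\lambda$ and under $\lambda+\phi$ is

$$\gamma(y)\int_0^y\Big(\phi-\lambda\log\Big(1+\frac\phi\lambda\Big)\Big)\le\int_0^y\frac{\phi^2}{2\lambda}.$$

By the chain rule, the divergence between the complete histories is at most $\frac12\int N\phi^2/\lambda$.

Let $\tau$ be an independent, uniformly chosen round. The event $\{y_\tau\le x\}$ has probability $\pi\ge1/2$ under $\lambda$. Under $\lambda+\phi$, every endpoint in $[0,x]$ has gap at least $g$, so safety bounds the probability of the event by $\epsilon/g$. We may assume $g>4\epsilon$, as the claim is otherwise trivial. By data processing, the divergence is at least

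$$\pi\log\frac g\epsilon-\log2\ge\frac12\log\frac g{4\epsilon}.\qquad∎$$

## 6 The Experiments Revisited

We now determine the best possible order of regret on Grant and Szechtman's two examples. To attain it without knowing the intensity, we give AUDIT a base policy built from a standard local polynomial estimator.

Fix an integer $\beta\ge3$, and put $\nu_k=\lceil2^k\log^2T\rceil$ and $h_k=((\log T)/\nu_k)^{1/(2\beta+1)}$. The policy FIT first makes a plain $((\log T)^{-1/2},2\log T)$-survey of $(0,1]$, and lets $u_0$ maximise $\hat f$.

In epoch $k=0,1,\dots$, it sweeps $\nu_k$ times to $u_k$ and forms $\hat\Lambda$ from these sweeps. Let $(e_j)$ be the orthonormal Legendre polynomials of degree below $\beta$ on $[u_k-h_k,u_k]$, and set

$$\hat\lambda=\sum_je_j\int_{u_k-h_k}^{u_k}e_j\,d\hat\Lambda,\qquad\tilde f(y)=\gamma(y)\Big(\hat\Lambda(u_k)+\int_{u_k}^y\hat\lambda\Big).$$

The next endpoint $u_{k+1}$ maximises $\tilde f$ over the window $[u_k-h_k,u_k+h_k]\cap[0,1]$.

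**Corollary 2.** *Let $2C_0\sqrt{T\log T}\le W\le T^{1-1/\beta}$. AUDIT applied to FIT, with the dyadic $\epsilon\in(W/(2C_0T),W/(C_0T)]$, is $W$-safe. At each $\lambda\in\mathcal P\cap C^\beta[0,1]$, its regret is $O(\sqrt{T/W})$ if $\lambda$ has order 2, and $O(\log^2T)$ if $\lambda$ has order 1.*

*Proof.* By Theorem 2 and Lemma 1, it suffices to prove the two regret bounds for FIT. Take $T$ large. With probability at least $1-T^{-2}$, we have $\Delta(u_0)\le2(\log T)^{-1/2}$, and so $|u_0-z|\le C(\log T)^{-1/4}\le h_0$.

Suppose $|u_k-z|\le h_k$. The window then lies inside $(0,1)$, and $|e_j|\le Ch_k^{-1/2}$ on it. Projection reproduces the Taylor polynomial of $\lambda$ of degree $\beta-1$, so the bias of $\hat\lambda$ on the window is at most $Ch_k^\beta$.

By (4), with probability at least $1-T^{-2}$, the value $\hat\Lambda(u_k)$ and all coefficients of $\hat\lambda$ differ from their means by at most

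$$C\Big(\sqrt{\frac{\log T}{\nu_k}}+\frac{\log T}{\nu_k\sqrt{h_k}}\Big)\le Ch_k^{\beta+1/2}.$$

On this event $\tilde f-f$ is $Ch_k^\beta$-Lipschitz on the window. Since $\tilde f(u_{k+1})\ge\tilde f(z)$,

$$\Delta(u_{k+1})\le Ch_k^\beta|u_{k+1}-z|.$$

For order 1 this forces $u_{k+1}=z$. For order 2 it gives $|u_{k+1}-z|\le Ch_k^\beta\le h_{k+1}$ and $\Delta(u_{k+1})\le Ch_k^{2\beta}$. In both cases the induction continues.

The initial survey and epoch 0 cost $O(\log^2T)$, and the exceptional events cost $O(1)$. For order 2 the later epochs cost at most

$$C\sum_{k:\,\nu_k\le T}\nu_{k+1}h_k^{2\beta}\le CT^{1/(2\beta+1)}\log T=O(\sqrt{T/W}).\qquad∎$$

Both examples have $\lambda(y)=20-20y$ and $m=\lambda_{\max}=20$.

**Corollary 3.** *Let $W=T^{2/3}$. Then $S(\lambda;T,W)\asymp T^{1/6}$ in the first example, and $S(\lambda;T,W)\asymp\log^2T$ in the second. The policy of Corollary 2, with $\beta=3$, attains both orders.*

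*Proof.* In the first example $\gamma(y)=e^{-y}$, so $f'(y)=10e^{-y}(2-4y+y^2)$. The intensity is interior and has order 2, with $z=2-\sqrt2$. Corollaries 1 and 2 apply.

In the second, $\gamma$ equals $1$, $1.5-2y$, $0.5$ and $1.3-y$ on the successive intervals with breakpoints $0.25$, $0.5$ and $0.8$. The maximum is $f(0.8)=4.8$, with one-sided slopes $2$ and $-7.6$. The other local maximum is $f(1/3)=125/27<4.8$. The intensity thus has order 1, and Corollary 2 gives the upper bound.

The additive term in Theorem 3 would absorb the lower bound, so we use Lemma 4 directly. Let $\epsilon=W/T$. For $\epsilon\le h\le10^{-4}$, raise the intensity to 20 on $(z+h,z+100h]$. The new reward has slope at most 11 in absolute value on $[z,1]$, so A1 and A2 still hold. With $u=100h$, its value at $z+u$ is at least

$$(0.5-u)(9.6+19.8u)\ge4.8+0.1u=f^*+10h.$$

Here $\int\phi^2/\lambda\le Ch$, and $h^{-1}\log(h/\epsilon)\le1/\epsilon\le T$. Lemma 4 therefore gives $N(z+h)\ge ch^{-1}\log(h/\epsilon)$. Since $\Delta(y)\ge7(y-z)$ for $y\ge z$,

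$$Reg_A(\lambda)\ge7\int_\epsilon^{10^{-4}}N(z+h)\,dh\ge c\log^2(10^{-4}/\epsilon)=\Omega(\log^2T).\qquad∎$$

The event locations are essential to the first rate. Suppose a $T^{2/3}$-safe policy sees only counts, and put $\epsilon=T^{-1/3}$. In the first example, $\Delta\asymp\epsilon$ on $[z+\sqrt\epsilon,z+2\sqrt\epsilon]$. This range contains $\Omega(\epsilon^{-1/2})$ disjoint intervals of length $C\epsilon$, with $C$ a large constant.

Raise $\lambda$ by 1 on the left half of one such interval, and lower it by 1 on the right half. This increases $f^*$ by at least $12\epsilon$. It alters the count distribution only at endpoints in that interval, with divergence $O(\epsilon^2)$ per sweep. The argument of Section 5.2 then forces $\Omega(\epsilon^{-2})$ expected sweeps ending in each interval. The regret is therefore $\Omega(\epsilon^{-3/2})=\Omega(\sqrt T)$, compared with $T^{1/6}$ when locations are observed.

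## 7 Discussion

Formula (1) gives the cost of a worst-case guarantee in terms of the reward function to the right of its last maximum. Layers whose gap exceeds the permitted average regret $W/T$ must each be checked, and their costs add. The remaining layers can share a perturbation, so the square roots of their costs add instead. At a quadratic maximum, the best attainable regret $S$ and the guarantee $W$ satisfy $S^2W\asymp T$. No further smoothness of the true intensity lowers this cost.

Our general upper bound leaves open the range where $W$ is within a subpolynomial factor of $\sqrt T$. For irregular reward functions $\bar H$ may exceed $H$, and we have not determined the optimal cost of supervising an arbitrary base policy there. We have also not optimised constants, so Corollary 3 describes growth rates and does not predict performance at the horizons originally simulated.

## References

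Achddou, J., Cappé, O., and Garivier, A. (2021). Fast rate learning in stochastic first price bidding. *ACML*. arXiv:2107.01835.

Auer, P. and Ortner, R. (2010). UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61.

Bubeck, S. and Slivkins, A. (2012). The best of both worlds: stochastic and adversarial bandits. *COLT*.

Cesa-Bianchi, N., Gaillard, P., Gentile, C., and Gerchinovitz, S. (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.

Cesa-Bianchi, N., Gentile, C., and Mansour, Y. (2015). Regret minimization for reserve prices in second-price auctions. *IEEE Transactions on Information Theory*, 61.

Garivier, A., Ménard, P., and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 44.

Grant, J. A., Boukouvalas, A., Griffiths, R.-R., Leslie, D. S., Vakili, S., and Munoz de Cote, E. (2019). Adaptive sensor placement for continuous spaces. *ICML*. arXiv:1905.06821.

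Grant, J. A., Leslie, D. S., Glazebrook, K., Szechtman, R., and Letchford, A. N. (2020). Adaptive policies for perimeter surveillance problems. *European Journal of Operational Research*, 283.

Grant, J. A. and Szechtman, R. (2021). Filtered Poisson process bandit on a continuum. *European Journal of Operational Research*. arXiv:2007.09966.

Hadiji, H. (2019). Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.

Karnin, Z. (2016). Verification based solution for structured MAB problems. *NeurIPS*.

Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*. arXiv:1511.00048.

Locatelli, A. and Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. *COLT*.

Potfer, M. and Perchet, V. (2026). Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748.

Wu, Y., György, A., and Szepesvári, C. (2015). Online learning with Gaussian payoffs and side observations. *NeurIPS*.

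Zhao, H. and Chen, W. (2019). Stochastic one-sided full-information bandit. arXiv:1906.08656.
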